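# The limits of the centdian subtree problem on networks with unit edge lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamir, Puerto and Pérez-Brito showed that an optimal centdian subtree of a tree with $n$ nodes can be found in $O(n\log n)$ time. We study how far polynomial solvability extends when all edges have unit length. It extends to networks whose blocks are complete graphs. If any one noncomplete 2-connected graph is allowed as a block, besides single edges, the problem becomes strongly NP-hard, although the center and median problems remain polynomial on these networks. The same separation holds for $p$ subtrees of a tree, with $p$ in the input. On outerplanar networks the center–median trade-off function can have $2^{\Omega(n)}$ pieces.

For bounded pathwidth, polynomially bounded integer median weights and integer center weights at most $U$, we solve the problem in time $e^{(1+o(1))U}$ times a polynomial. A base smaller than $e$ would solve Subset Sum with target $T$ in time $T^{1-\eta}$ times a polynomial, for some $\eta>0$.

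*Keywords:* Location; Centdian; Subtree; Cactus networks; Computational complexity

## 1. Introduction

Railways, pipelines and similar facilities are naturally modeled as connected subsets of a network. Hakimi et al. in 1993 [8] classified the resulting location problems by the objective, the shape and number of the facilities, and the type of network. Richey in 1990 [11] considered networks with cycles and gave pseudo-polynomial algorithms for the series-parallel case. The principal objectives in this literature are the center, which is the largest weighted distance to the facility, and the median, which is the sum of the weighted distances.

Halpern in 1976 [9] combined the unweighted center with the weighted median and called the result the centdian. Tamir, Pérez-Brito and Moreno-Pérez in 1998 [12] allowed weights in the center term as well, and located $p$ points on a tree in polynomial time. Tamir, Puerto and Pérez-Brito in 2002 [14] located one subtree of bounded length on a tree in $O(n\log n)$ time. In their application the subtree is a light train, and the center weights express the different speeds of its customers. Their algorithm relies on the function $f(z)$, the least median cost of a rooted subtree whose center cost is at most $z$. They showed that $f$ is convex and has $O(n^3)$ breakpoints. Ben-Moshe et al. in 2012 [2] gave efficient algorithms for a centdian node of a cactus.

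In all these centdian models, the combination of two tractable objectives remains tractable. In this paper we show that this fails just outside the model of [14]. We assume unit edge lengths throughout, so that no difficulty can come from the lengths. Our results are the following.

* For one subtree we classify all classes of networks that are defined by a list of admissible 2-connected blocks. The problem is polynomial if these blocks are complete, and strongly NP-hard otherwise (Theorem 1). Thus a cactus made of triangles is tractable, while a cactus with 4-cycles is already hard.
* On outerplanar networks $f$ can have exponentially many pieces (Theorem 2).
* For bounded treewidth and any number of subtrees, the center problem, the median problem and Halpern's original centdian problem are polynomial (Theorem 3). The hardness therefore requires both terms of the objective, and customers with different speeds.
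* Locating $p$ subtrees of bounded total length, with $p$ in the input, is strongly NP-hard on trees of depth two. Moreover, the dependence on the center weights in our algorithm for bounded pathwidth is essentially optimal, unless the pseudo-polynomial time bound for Subset Sum can be improved by a power of the target (Theorem 4).

The hardness results for subtrees that we know of, such as those in [8] and the one for the conditional median subtree in [13], concern a single objective. The centdian inherits them as special cases. By Theorem 3, our results cannot be obtained in that way unless P = NP. Our reductions use sums of fractions with small prime denominators to represent large numbers. This idea was used by Wojtczak [15] to prove that Subset Sum with rational data is strongly NP-complete. Our instances contain only small integers, and the fractions arise as positions of the tips of an optimal facility.

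Section 2 states the model and a length inequality. Section 3 treats a single subtree. Section 4 gives the algorithms for networks of bounded width. Section 5 treats several subtrees on a tree and the dependence on the center weights. Section 6 concludes.

## 2. Formulation of the problem on a network with unit edge lengths

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ nodes. Each edge is an interval of length one. Let $A(G)$ be the set of all points on the edges, with the shortest path distance $d$. A *facility* is a nonempty closed set $X\subseteq A(G)$ with finitely many connected components. Its length is denoted by $L(X)$.

Each node $v$ has a center weight $u_v$ and a median weight $w_v$, both nonnegative integers. We are also given a positive integer $\kappa$, a rational $L\ge0$ and an integer $p$ with $1\le p\le n$. A facility is *feasible* if it has at most $p$ components and $L(X)\le L$. The *centdian problem* is to minimize, over feasible facilities,
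$$C(X)=\kappa M(X)+S(X),\qquad M(X)=\max_{v\in V}u_v\,d(X,v),\qquad S(X)=\sum_{v\in V}w_v\,d(X,v).$$

Deleting the interior of an edge on a cycle of $X$ does not change the distance from any node to $X$. Hence the components can always be taken to be subtrees. For $p=1$ and a tree $G$, division by $\kappa$ gives the objective of [14]. The *center problem* is the case $w\equiv0$, and the *median problem* is the case $u\equiv0$.

We write $U$ for the largest center weight, $s$ for the number of distinct positive center weights, and $\Lambda$ for their least common multiple. We put $a^+=\max\{a,0\}$.

**Proposition 1.** *Let $Y$ be a connected facility.*

*(a) $L(Y)+1\ge\sum_{v\in V}(1-d(Y,v))^+$.*

*(b) Let $a$ be a node. Suppose that some node, different from $a$ and not adjacent to it, is at distance less than one from $Y$. Then $a$ has a neighbor $v$ with $d(Y,v)\le(d(Y,a)-1)^+$.*

**Proof.** (a) If $Y$ contains no node, it is an interval inside an edge. Only the two ends of that edge contribute to the sum, and equality holds.

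Suppose that $Y$ contains $k\ge1$ nodes. Then it contains at least $k-1$ whole edges. If $0<d(Y,v)<1$, a point of $Y$ closest to $v$ lies inside an edge incident to $v$. By connectivity, $Y$ contains the segment from that point to the other end of the edge, and this segment has length $1-d(Y,v)$. The edge has exactly one end outside $Y$, so no edge is counted twice.

(b) If $Y$ contains a neighbor of $a$, we are done. Otherwise $Y$ avoids the boundary of the open unit ball around $a$, so it lies inside this ball or is disjoint from it. The hypothesis excludes the first case. In the second case a shortest path from $a$ to $Y$ passes through a neighbor of $a$. $\square$

## 3. Locating a single centdian subtree

In this section $p=1$. A *block* of $G$ is a bridge or a maximal 2-connected subgraph.

### 3.1. Networks with complete blocks

**Proposition 2.** *If every block of $G$ is complete, the centdian problem with $p=1$ is solvable in polynomial time.*

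**Proof.** Fix a node $r$, and let $T_r$ be the breadth-first search tree rooted at $r$. Let $v'$ denote the parent of $v\ne r$. Since the blocks are complete, either $v'=r$, or $v'$ separates $r$ from $v$ and from the interiors of all edges incident to $v$.

Let $X$ be a connected facility containing $r$, and put $y_v=d(X,v)$. By the separation property, $y_v<1$ implies $v'\in X$. Let $X'$ consist of $r$ and, for each $v\ne r$ with $y_v<1$, the segment of length $1-y_v$ that starts at $v'$ on the edge $v'v$. Then $X'$ is a subtree of $T_r$, and $L(X')\le L(X)$ by Proposition 1(a).

The distance in $T_r$ from $v$ to $X'$ is at most $y_v$. This is clear when $v'\in X$. When $v'\notin X$ we have $y_v=1+y_{v'}$, and the claim follows by induction on the depth. Conversely, distances in $T_r$ are never smaller than in $G$. Hence a best facility containing $r$ is found by solving the rooted problem on $T_r$, which is a linear program of polynomial size [14, Section 2].

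It remains to consider intervals within one edge $ab$. Let the interval leave gaps $g,g'\ge0$ at $a$ and $b$, where $1-L\le g+g'\le1$. Its distance from $v$ is $\min\{d(v,a)+g,\ d(v,b)+g'\}$. Since distances between nodes are integers, this function is linear on each of the regions $g\le g'$ and $g\ge g'$. Two linear programs for each edge therefore suffice. $\square$

### 3.2. Networks with a noncomplete block

We construct networks in which a facility chooses between two states in each of $m$ places. The two states have different lengths, but they are equally good when length is charged at a price $\lambda$. The resulting Lagrangian lower bound is attained only if the chosen states use exactly the length $L$.

Let $Q_0,Q_1,\dots,Q_m$ be multisets of integers greater than one, where $m\ge2$ and only $Q_0$ may be empty. Put
$$\rho_i=\sum_{q\in Q_i}\frac1q,\qquad R=\sum_{i=0}^m|Q_i|.$$
Let $\lambda$ be an integer that is at least as large as every entry and every $|Q_i|$. A *switching network* for these data is a connected graph whose nodes are partitioned as follows.

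| Nodes | $u$ | $w$ |
|---|---|---|
| a nonempty *core* $K$ | $0$ | $\lambda+1$ |
| a *hub* $h_i$ for each $i=1,\dots,m$ | $0$ | $\lambda-\lvert Q_i\rvert$ |
| a *terminal* $c$ for each entry $q_c$ of each $Q_i$, $i\ge0$ | $q_c$ | $\lambda-q_c$ |
| a *guard* $c^*$ for each terminal $c$ of $Q_i$, $i\ge1$ | $1$ | $0$ |
| $2\nu+1$ *pins*, where $\nu=\lvert K\rvert+m+R$ | $1$ | $0$ |
| any number of *idle* nodes | $0$ | $0$ |

We impose three conditions on the edges.

* The core induces a connected subgraph, and every hub, terminal and pin has a neighbor in it.
* The guard $c^*$ of a terminal $c$ of $Q_i$ is adjacent to $c$ and $h_i$, and all its other neighbors are idle.
* No idle node is adjacent to two guards.

Finally, set
$$\kappa=2\lambda\nu,\qquad \theta=\kappa+\lambda(\nu-L-p)-R.\tag{1}$$
Note that $\theta<2\kappa$.

**Proposition 3.** *For $p=1$, a switching network has a feasible facility with $C(X)\le\theta$ if and only if some $I\subseteq\{1,\dots,m\}$ satisfies*
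$$L+p=|K|+R-\rho_0+\sum_{i\in I}(1-\rho_i).\tag{2}$$

**Proof.** Suppose that (2) holds. Take a spanning tree of the core and attach to it:

* a whole edge to $h_i$, for each $i\in I$;
* a segment of length $1-1/q_c$ toward each terminal $c$ of $Q_i$, for $i\in I\cup\{0\}$;
* a whole edge to each remaining terminal.

By (2), this subtree $X$ has length $L$. Every guard and pin has a neighbor in $X$, so $M(X)\le1$. Also,
$$S(X)\le\sum_{i\ge1,\ i\notin I}(\lambda-|Q_i|)+\sum_{i\in I\cup\{0\}}(\lambda\rho_i-|Q_i|)=\lambda(\nu-L-1)-R.$$
Hence $C(X)\le\theta$.

Conversely, let $X$ be feasible with $C(X)\le\theta$. Put
$$z=M(X),\quad \delta=(z-1)^+,\quad \delta'=(1-z)^+,\quad y_v=d(X,v),\quad x_v=(1-y_v)^+.$$
Since $\theta<2\kappa$, we have $z<2$. Thus $\delta<1$, and $y_c<1$ for every terminal $c$. Proposition 1(a) gives $\sum_vx_v\le L+p$, and so
$$C(X)\ge\kappa z+\sum_{v\in V}(w_vy_v+\lambda x_v)-\lambda(L+p).\tag{3}$$

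We bound the terms of this sum. A core node contributes at least $\lambda+y_v$. The hub $h_i$ contributes at least $\lambda-|Q_i|(1-x_{h_i})$. A terminal contributes $\lambda-q_cy_c$, and a pin contributes at least $\lambda\delta'$.

For a terminal $c$ of $Q_0$ let $\tau_c=q_cy_c$. For a terminal $c$ of $Q_i$, $i\ge1$, let
$$\tau_c=q_cy_c+(1-x_{h_i})-\lambda\sum_{v\text{ idle, adjacent to }c^*}x_v.$$
The sum in (3) is then at least $\lambda\nu-\sum_c\tau_c+\lambda(2\nu+1)\delta'$.

We claim that $\tau_c\le1+(\lambda+1)\delta$. For a terminal of $Q_0$ this follows from $q_cy_c\le z$. For the other terminals we apply Proposition 1(b) to $c^*$; any terminal other than $c$ satisfies its hypothesis. We obtain a neighbor $v$ of $c^*$ with $y_v\le\delta$.

*Case I:* $v=h_i$. Then $\tau_c\le z+\delta\le1+2\delta$.

*Case II:* $v=c$. Then $\tau_c\le\lambda\delta+1$.

*Case III:* $v$ is idle. Then $\tau_c\le(1+\delta)+1-\lambda(1-\delta)\le(\lambda+1)\delta$, since $\lambda\ge2$.

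This proves the claim. Substituting in (3) and using $z-1=\delta-\delta'$, we get
$$0\ge C(X)-\theta\ge\bigl(\kappa-(\lambda+1)R\bigr)\delta+\lambda\delta'.$$
Both coefficients are positive. Hence $z=1$, and all the inequalities that were summed are equalities. In particular $\sum_vx_v=L+p$, $x_v=1$ on the core, and $\tau_c=1$ for every terminal. Also $x_v=0$ for pins, guards, and idle nodes that are adjacent to no guard. Case III cannot occur.

Let $I=\{i:h_i\in X\}$. For a terminal $c$ of $Q_i$ with $i\in I\cup\{0\}$, the equation $\tau_c=1$ forces $y_c=1/q_c$. For a terminal of any other $Q_i$, Case II applies, so $y_c=0$, and then $\tau_c=1$ forces $x_{h_i}=0$. In both situations $\tau_c=1$ also forces $x_v=0$ at the idle neighbors of the guard. Adding the values $x_v$ gives (2). $\square$

We next show that (2) is hard to solve even if $Q_1,\dots,Q_m$ are singletons. This needs a version of the result of [15] for unit fractions.

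**Proposition 4.** *The following problem is NP-hard when all numbers are written in unary. Given integers $q_1,\dots,q_m\ge2$, a multiset $Q_0$ of integers greater than one, and an integer $B\ge0$, decide whether some $I\subseteq\{1,\dots,m\}$ satisfies*
$$\sum_{i\in I}(1-1/q_i)=B+\rho_0.\tag{4}$$

**Proof.** We reduce from Exact Cover by 3-Sets [7]. Let the triples be $J_1,\dots,J_t\subseteq\{1,\dots,\ell\}$. Let $\pi_1,\dots,\pi_\ell$ be the first $\ell$ primes greater than $t+\ell$. They are odd and polynomially bounded. Put $P_j=\prod_{a\in J_j}\pi_a$.

For each $j$ we choose an integer $k_j$ that is divisible by none of these primes and satisfies
$$k_jP_j/\pi_a\equiv1\pmod{\pi_a}\qquad(a\in J_j).$$
By the Chinese remainder theorem, the congruences define one residue class modulo $P_j$. This class has $\ell$ members in $[P_j,(\ell+1)P_j)$. The three primes of $J_j$ divide none of them, and each of the other $\ell-3$ primes divides at most one. Hence $k_j$ can be chosen in this range. The congruences imply that, for some integer $r_j$,
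$$\frac1{k_jP_j}=\sum_{a\in J_j}\frac1{\pi_a}+\frac{r_j}{k_j}.\tag{5}$$

Let $B=\sum_jk_j$. The list $q_1,\dots,q_m$ contains, for each $j$, one entry $k_jP_j$ and $k_j-1$ entries $k_j$. It also contains $2(B+\ell)$ entries equal to $2$. The multiset $Q_0$ contains $\pi_a-1$ copies of each $\pi_a$, so $\rho_0=\ell-\sum_a1/\pi_a$. The instance has polynomial size in unary.

Suppose that (4) holds. Then $\sum_{i\in I}1/q_i\equiv\sum_a1/\pi_a\pmod1$. Let $n_a$ be the number of chosen entries $k_jP_j$ with $a\in J_j$. By (5), the number $\sum_a(n_a-1)/\pi_a$ can be written with denominator $2\prod_jk_j$, which is divisible by no $\pi_a$. Thus $\pi_a$ divides $n_a-1$. Since $0\le n_a\le t<\pi_a$, we get $n_a=1$. The chosen triples form an exact cover.

Conversely, take an exact cover. For each triple $J_j$ in it, choose the entry $k_jP_j$ and $(-r_j\bmod k_j)$ entries $k_j$. The left side of (4) is now at most $B$, and by (5) it is congruent to $\rho_0$ modulo one. It falls short of $B+\rho_0$ by an integer between $0$ and $B+\ell$. Pairs of entries equal to $2$ supply the difference. $\square$

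**Theorem 1.** *Let $\mathcal H$ be any family of 2-connected graphs. Consider the centdian problem with $p=1$ on the networks with unit edge lengths whose blocks are single edges or members of $\mathcal H$. If all members of $\mathcal H$ are complete, the problem is polynomial. Otherwise it is strongly NP-hard.*

**Proof.** The first statement follows from Proposition 2. For the second, let $H\in\mathcal H$ have nonadjacent nodes $r$ and $a$. Delete $a$ and its neighbors, and let $K_H$ be the component of $r$ in the remaining graph. The nodes outside $K_H$ that have a neighbor in $K_H$ are all adjacent to $a$, and they separate $r$ from $a$. Since $H$ is 2-connected, there are at least two of them. Call two of them $h$ and $c$.

Given an instance of (4), put $Q_i=\{q_i\}$ for $i\ge1$. Take $m$ copies of $H$ and identify their nodes $r$. The core is the union of the copies of $K_H$. In the $i$th copy, $h$ is the hub, $c$ is the terminal, $a$ is the guard, and the other nodes outside the core are idle. Attach the pins and the terminals of $Q_0$ to $r$ as leaves.

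This is a switching network whose blocks are edges and copies of $H$. Take the smallest admissible $\lambda$ and put $L=|K|+R-1+B$. Then (2) is the same equation as (4). All data, including $\theta$, are polynomially bounded integers. Propositions 3 and 4 complete the proof. $\square$

For $H=C_4$ the hard networks consist of 4-cycles and pendant edges with one common node. For every fixed $H$ they have bounded treewidth, so Theorem 3 below solves the center and median problems on them in polynomial time.

### 3.3. The breakpoints of $f(z)$

Let $f(z)$ be the minimum of $S(X)$ over connected facilities with $L(X)\le L$ and $M(X)\le z$. The next example shows that the polynomial bound of [14, Theorem 1] does not extend to outerplanar networks. It uses no complexity assumption.

**Theorem 2.** *For every $m\ge2$ there is an outerplanar network with $5m+1$ nodes, unit edge lengths and integer weights of size $O(m\log m)$, on which $f$ has at least $2^m$ linear pieces for $L=2m$. The same holds when the facility must contain a suitable root.*

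**Proof.** By the prime number theorem there is an integer $k=O(m\log m)$ such that $[6k,12k]$ contains distinct primes $\pi_1,\dots,\pi_m$. Put $q_i=\pi_i/k\in[6,12]$. We describe rational weights. Multiplying them by $k$ makes them integers and only rescales the graph of $f$.

Take a root $r$. For each $i$, add three neighbors $h_i,c_i,b_i$ of $r$, one guard adjacent to $h_i$ and $c_i$, and one guard adjacent to $h_i$ and $b_i$. Each block is a $2\times3$ grid, so the network is outerplanar.

The center weights are $q_i$ at $c_i$, $3$ at $b_i$, $2$ at the guards, and zero elsewhere. Let $\lambda=24$. The median weight is $\lambda+1$ at $r$, zero at the guards, and $\lambda-\alpha_v$ at the other nodes, where
$$\alpha_{h_i}=2q_i-6,\qquad\alpha_{c_i}=q_i,\qquad\alpha_{b_i}=3q_i-12.$$
These numbers lie in $(0,\lambda]$.

Let $2\le z\le24/11$ and $\delta=z/2-1$. Let $X$ be feasible with $M(X)\le z$, and put $y_v=d(X,v)$ and $x_v=(1-y_v)^+$. Let $\Delta_i$ be the sum of $\alpha_v(1-x_v)$ over $v\in\{h_i,c_i,b_i\}$. We have $y_{c_i}\le z/q_i<1$ and $y_{b_i}\le z/3<1$. Proposition 1(b), applied to the two guards, leaves two cases.

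*Case I:* $y_{h_i}\le\delta$. Then
$$\Delta_i\le(2q_i-6)\delta+z+(q_i-4)z=2(q_i-3)(z-1).$$
At equality, $x_{h_i}+x_{c_i}+x_{b_i}=4-z+z(1/6-1/q_i)$.

*Case II:* $y_{c_i}\le\delta$ and $y_{b_i}\le\delta$. Then
$$\Delta_i\le(2q_i-6)+(4q_i-12)\delta=2(q_i-3)(z-1).$$
At equality, $x_{h_i}+x_{c_i}+x_{b_i}=4-z$.

By Proposition 1(a),
$$S(X)\ge\sum_v(w_vy_v+\lambda x_v)-\lambda(2m+1)\ge\lambda m-\sum_i\Delta_i\ge\lambda m-2(z-1)\sum_i(q_i-3).$$
Call the last expression $f_0(z)$. Equality throughout requires $x_r=1$, $x_v=0$ at the guards, $\sum_vx_v=2m+1$, and equality in Case I or II for each $i$. If $I$ is the set of indices in Case I, these conditions give
$$z=z_I:=\frac{2m}{m-\sum_{i\in I}(1/6-1/q_i)}.$$

Conversely, let $z=z_I$ for any $I\subseteq\{1,\dots,m\}$. Then $2\le z\le24/11$. For $i\in I$, take segments from $r$ toward $h_i,c_i,b_i$ that leave gaps $\delta,z/q_i,z/3$, respectively. For $i\notin I$, take segments toward $c_i$ and $b_i$ that leave gaps $\delta$. Since $\delta\le1/11\le z/q_i$, this subtree has $M(X)\le z$. Its length is $2m$, and $S(X)=f_0(z)$.

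Thus on $[2,24/11]$ the function $f$ agrees with the linear function $f_0$ exactly at the points $z_I$. These $2^m$ points are distinct, because no $\pi_i$ divides $6k$. A linear piece of $f$ containing two of them would agree with $f_0$ on a whole interval, which is impossible. $\square$

## 4. Finding an optimal facility on a network of bounded width

From now on $p$ is arbitrary. We use dynamic programming with distance labels, a standard technique in location on trees. The additional observation is that the labels can be taken from a short list of linear forms in two variables.

Let $\mathcal F$ consist of the forms
$$j,\qquad j+t,\qquad j+z/u,\qquad j-z/u,$$
where $j$ is an integer with $|j|\le2n$ and $u$ is a positive center weight. A *labeling* specifies:

* sets $Z\subseteq V$ and $F\subseteq E$;
* a *gap* $g_{e,v}\in\mathcal F$ for each $e\in F$ and each end $v$ of $e$;
* a form $y_v\in\mathcal F$ for each node, and a rank in $\{1,\dots,n\}$ for each node of $Z$;
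* a pointer from each node to an incident edge, which may be absent for nodes of $Z$.

The labeling is *consistent* at a point $(z,t)$ with $z\ge0$ and $0\le t\le1$ if the following conditions hold there.

1. For $e\in F$, the two gaps are nonnegative and have sum at most one, and the gap at an end in $Z$ is zero.
2. For every node, $y_v\ge0$ and $u_vy_v\le z$.
3. If $v\notin Z$ points to $e=vb$, then $y_v\ge y_b+1$, or else $e\in F$ and $y_v\ge g_{e,v}$.
4. If $v\in Z$ points to $e=vb$, then $e\in F$, $b\in Z$, and $b$ has smaller rank than $v$.

Its *count* is the number of nodes without a pointer plus the number of edges of $F$ with no end in $Z$. Its *length* is $\sum_{e=ab\in F}(1-g_{e,a}-g_{e,b})$, and its *cost* is $\kappa z+\sum_vw_vy_v$.

**Proposition 5.** *The optimal centdian value is the minimum cost, over all points $(z,t)$, of a consistent labeling with count at most $p$ and length at most $L$.*

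**Proof.** Given a consistent labeling, let $X$ consist of $Z$ and the interval between the two gaps on each edge of $F$. Following the pointers in condition 3 shows that $X$ is nonempty and that $d(X,v)\le y_v$. By conditions 1 and 4, the number of components of $X$ is at most the count. Hence $X$ is feasible, and $C(X)$ is at most the cost.

Conversely, among the optimal facilities choose $X$ so that it meets the interiors of as few edges as possible. If $X$ meets the interior of $e=ab$, then $X\cap e$ is connected. Otherwise we could replace $X\cap e$ by $\{a,b\}$. This increases neither the length nor the distance to any node. It does not increase the number of components either, because if $a\notin X$, then the piece of $X\cap e$ nearest to $a$ was a whole component, and likewise for $b$.

Let $z=M(X)$ and $Z=X\cap V$, and let $F$ be the set of edges whose interiors meet $X$. Choose the pointers and ranks on $Z$ from a spanning forest of the graph formed by $Z$ and the whole edges of $X$. Then the count is the number of components of $X$. Let each other node point to the first edge of a shortest path to $X$. Following these pointers expresses $y_v=d(X,v)$ as $j_v$ or $j_v+g$, where $0\le j_v\le n-1$ is an integer and $g$ is one of the gaps.

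Keep $z$, $Z$, $F$, the pointers and these expressions fixed, and let the gaps vary. Conditions 1 and 2 restrict the two gaps of each edge to a possibly degenerate polygon
$$0\le g\le\beta,\qquad0\le g'\le\beta',\qquad g+g'\le1.$$
Here each of $\beta,\beta'$ is $0$, $1$, or of the form $z/u_v-j_v$. Minimize the cost over the product of these polygons, subject to the one additional constraint on the length, and take an optimal vertex.

This point is either a vertex of the product, or lies inside a one-dimensional face of the product along which the length is not constant. In the first case every gap is one of $0,1,\beta,\beta',1-\beta,1-\beta'$ for its polygon. In the second case the same holds in all polygons but one, where the point lies inside a side. That side is not on the line $g+g'=1$, along which the length is constant. So only one gap varies along it, and we call the value of this gap $t$. In the first case put $t=0$.

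All gaps and all $y_v$ are now values of forms in $\mathcal F$, and the cost is at most $C(X)$. $\square$

Let $N$ be the binary length of the input, and put
$$W=1+\sum_vw_v,\qquad\Gamma=\min\bigl\{4|E|\Lambda+1,\ (4|E|+1)^s\bigr\}.$$

**Theorem 3.** *Fix $k$. For unit edge lengths and any $p$, the following bounds hold, with exponents that depend only on $k$.*

*(a) For treewidth at most $k$, the centdian problem is solvable in time $\Gamma^3N^{O(1)}$. It is therefore polynomial for bounded $s$, which includes the median problem and the centdian with an unweighted center term.*

*(b) For treewidth at most $k$, the center problem is solvable in time $N^{O(1)}$.*

*(c) For pathwidth at most $k$, the centdian problem is solvable in time $\Gamma(NW)^{O(1)}$.*

**Proof.** Conditions 1–3 use inequalities from a list of $n^{O(1)}$ weak linear inequalities in $(z,t)$. Form the arrangement of their boundary lines and the lines $z=0$, $t=0$, $t=1$, and keep the part with $z\ge0$ and $0\le t\le1$. It has $n^{O(1)}$ relatively open faces, including its edges and vertices. A labeling that is consistent at one point of a face is consistent on the closure of that face.

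Write the length and the cost of a labeling as
$$A_0+A_1t+Bz\qquad\text{and}\qquad\kappa z+D_0+D_1t+Dz.$$
The integers $A_0,A_1$ are polynomially bounded in $n$, and the integers $D_0,D_1$ have absolute value $O(nW)$. The coefficient $B$ is a sum of at most $2|E|$ terms $\pm1/u$. So it belongs to an explicit set of at most $\Gamma$ numbers. The same bounds hold for partial sums.

Each node and each edge has $n^{O(1)}$ possible labels. Each condition involves one node, or one edge and its two ends. The count and all the coefficients are sums of contributions of nodes and edges. For a fixed face, the usual dynamic program over a tree or path decomposition therefore applies. Such a decomposition of width at most $k$ can be found in linear time [3].

A state consists of the labels of the nodes in a bag and some of the partial sums, specified below. One further sum is minimized for each state. An edge is labeled, checked and charged in one bag that contains both its ends, and a node is charged when it is forgotten. Up to a factor $N^{O(1)}$, a join takes time quadratic in the number of states, and every other step takes linear time.

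For (c), record the count and $A_0,A_1,B,D_0,D_1$, and minimize $D$. This is valid because $z\ge0$. There are $\Gamma(nW)^{O(1)}$ states and no joins. For each face and each final state with count at most $p$, minimize the cost over the closure of the face, subject to $A_0+A_1t+Bz\le L$. This is a linear program in two variables. By Proposition 5, the best value found is optimal.

For (b), we have $D_0=D_1=D=0$. Record only the count and $A_0,A_1$, minimize $B$, and finish in the same way. The number of states is polynomial.

For (a), note that the feasible region of the final linear program depends only on the face and on $(A_0,A_1,B)$. The region contains no line, and the cost of a consistent labeling is nonnegative on it, so the minimum is attained at a vertex. List the vertices of all these regions. There are $\Gamma n^{O(1)}$ of them. At each such point $(z,t)$, run the dynamic program, recording the count and $A_0,A_1,B$, and minimizing the numerical cost. Keep the best final state with count at most $p$ and length at most $L$. Each run takes time $\Gamma^2N^{O(1)}$.

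All numbers that occur have $N^{O(1)}$ bits, and an optimal facility is recovered by backtracking. $\square$

By the prime number theorem, $\Lambda\le\operatorname{lcm}(1,\dots,U)=e^{(1+o(1))U}$. Also $|E|\le kn$. Hence, for bounded pathwidth and integer data bounded by a fixed polynomial in $n$, part (c) gives the running times
$$e^{(1+o(1))U}\,n^{O(1)}\qquad\text{and, for fixed }s,\qquad O(n^{s+c}),\tag{6}$$
where $c$ does not depend on $s$.

## 5. Several subtrees on a tree, and the dependence on the center weights

We first move the construction of Section 3.2 to a tree. The bound on the number of components takes over the role of the guards.

Let $Q_0$ be empty, and let each of $Q_1,\dots,Q_m$ have exactly $\lambda$ entries, all between $2$ and $\lambda$. Thus $R=m\lambda$. The *switching tree* has core $K=\{r\}$. The hubs and pins are children of $r$, and the terminals of $Q_i$ are children of $h_i$. There are no guards or idle nodes. The weights, the number of pins, $\kappa$ and $\theta$ are as in Section 3.2. In particular the hubs have weight zero, and $\theta=\kappa+\lambda(1+R-L-p)$.

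**Proposition 6.** *If the switching tree has a feasible facility with $C(X)\le\theta$, then (2) holds for some $I$. Conversely, such a facility exists if, for some $I$,*
$$L=\sum_{i\in I}(\lambda-\rho_i),\qquad p=1+|I|+\lambda(m-|I|).\tag{7}$$

**Proof.** Suppose that (7) holds. Take the point $r$ as one component. For $i\in I$, take a star at $h_i$ with a segment of length $1-1/q_c$ toward each of its terminals $c$. For $i\notin I$, take each terminal of $Q_i$ as a separate component. This facility is feasible, $M(X)\le1$, and $S(X)=\lambda\sum_{i\in I}(\rho_i-1)=\theta-\kappa$.

Now let $X$ be feasible with $C(X)\le\theta$. Define $z,\delta,\delta',y_v$ as in Proposition 3. Again $z<2$, and $y_c<1$ for all terminals. This time put
$$x_v=\sum_{Y}(1-d(Y,v))^+,$$
where $Y$ ranges over the components of $X$. Then $x_v\ge(1-y_v)^+$, and Proposition 1(a) gives $\sum_vx_v\le L+p$. So (3) holds.

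In the sum in (3), the root contributes at least $\lambda$, with equality only if $x_r=1$. Each pin contributes at least $\lambda\delta'$. Consider the star formed by $h_i$ and its terminals.

*Case I:* $h_i\in X$. The star contributes at least $\lambda+\sum_c(\lambda-q_cy_c)\ge\lambda^2-\lambda\delta$.

*Case II:* $h_i\notin X$. For each terminal $c$ of the star, some component of $X$ lies within the edge $h_ic$, since $y_c<1$. This component adds at least one to $x_{h_i}+x_c$. Different terminals give different components, so the values $x_v$ in the star sum to at least $\lambda$. The star contributes at least $\lambda^2$.

It follows that
$$0\ge C(X)-\theta\ge(\kappa-R)\delta+\lambda\delta'.$$
Hence $z=1$, and all these estimates are equalities. In Case I we get $x_{h_i}=1$ and $x_c=1-1/q_c$, so the values $x_v$ in the star sum to $\lambda+1-\rho_i$. In Case II they sum to $\lambda$. Moreover $x_r=1$, the pins have $x_v=0$, and $\sum_vx_v=L+p$. This is (2) with $I=\{i:h_i\in X\}$. $\square$

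We consider two restricted classes of instances. In both, the edges have unit length and all data are integers not exceeding $n^2$.

* **Class A:** $p=1$, and $G$ has treewidth at most two and pathwidth at most three.
* **Class B:** $p$ is part of the input, and $G$ is a tree of depth two. Such a tree has pathwidth at most two.

The bounds (6) apply to both classes.

An instance of Subset Sum consists of positive integers $a_1,\dots,a_\ell$ and a target $T$, and asks whether some of the $a_i$ add up to $T$. Put $\Sigma=\sum_ia_i$. We may assume that $a_i\le T\le\Sigma$, so $\Sigma\le\ell T$.

**Proposition 7.** *Let $\mathcal P$ be a given set of primes with product $P>\Sigma$ and sum $\sigma$. For each of the classes A and B, one can construct in time $\sigma(\ell+\log P)^{O(1)}$ an instance whose optimal value is at most $\theta$ if and only if the Subset Sum instance is solvable. It has $O(\ell\sigma)$ nodes, and its positive center weights belong to $\mathcal P\cup\{1,2,3\}$.*

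**Proof.** Let $m=2\ell+1$. Let $b_1,\dots,b_m$ consist of $a_1,\dots,a_\ell$, the number $P-T$, and $\ell$ zeros. Write $b(I)=\sum_{i\in I}b_i$. Then $0\le b_i<P$ and $0\le b(I)<2P$. Since $\Sigma<P$, a set with $b(I)=P$ must use the number $P-T$. Using the zeros as padding, we see that the instance is solvable if and only if some $I$ satisfies
$$|I|=\ell+1,\qquad b(I)=P.\tag{8}$$

For $q\in\mathcal P$ choose $n_{iq}\in\{0,\dots,q-1\}$ with $n_{iq}P/q\equiv b_i\pmod q$. Then
$$\sum_{q\in\mathcal P}\frac{n_{iq}}q=k_i+\frac{b_i}P$$
for an integer $k_i$. With $n_i=\sum_qn_{iq}$ we have $0\le2k_i\le n_i<\sigma$.

Let $Q_i$ consist of $n_{iq}$ copies of each $q\in\mathcal P$, together with $2(\sigma+n_i-3k_i)$ further copies of $2$ and $3(\sigma-n_i+2k_i)$ further copies of $3$. These multiplicities are nonnegative, and
$$|Q_i|=5\sigma,\qquad\rho_i=2\sigma+b_i/P.$$

Take $\lambda=5\sigma$, $Q_0=\emptyset$ and $K=\{r\}$. In both classes we will choose $L$ and $p$ so that
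$$L+p=R-(2\sigma-1)(\ell+1).\tag{9}$$
Equation (2) then reads
$$b(I)/P-1=(2\sigma-1)(\ell+1-|I|).$$
The left side lies in $[-1,1)$, and $2\sigma-1\ge3$. Hence (2) is equivalent to (8).

For class A, take the switching network without idle nodes whose edges join $r$ to all hubs, terminals and pins, and each guard to its hub and terminal. Deleting $r$ leaves a forest, so the treewidth is at most two. The bags $\{r,h_i,c,c^*\}$, listed hub by hub and followed by one bag for each pin, give pathwidth at most three. Put $p=1$, define $L$ by (9), and apply Proposition 3.

For class B, take the switching tree with
$$L=3\sigma(\ell+1)-1,\qquad p=5\sigma\ell+\ell+2.$$
These values satisfy (9), and every set satisfying (8) satisfies (7). Apply Proposition 6.

In both cases $n=O(\ell\sigma)$. The weights, $L$ and $p$ are at most $n$, and $\kappa\le n^2$. The construction time is dominated by computing the $n_{iq}$ and writing down the network. $\square$

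**Theorem 4.** *The following statements hold for each of the classes A and B.*

*(a) The centdian problem is strongly NP-hard.*

*(b) It is W[1]-hard with respect to the number $s$ of distinct positive center weights.*

*(c) Let $0<\varepsilon<1$. Suppose that the problem can be solved in time $(e-\varepsilon)^Un^{O(1)}$, or that for some fixed $s\ge5$ the instances with at most $s$ distinct positive center weights can be solved in time $O(n^{s-3-\varepsilon})$. Then Subset Sum can be solved in time $T^{1-\eta}\ell^{O(1)}$ for some $\eta>0$.*

**Proof.** Let $\mathcal P$ be the shortest initial segment of the primes whose product exceeds $\Sigma$. By the prime number theorem, the instance of Proposition 7 has
$$U=(1+o(1))\ln\Sigma,\qquad n=O(\ell\log^2\Sigma).$$
The reduction is polynomial, and Subset Sum with binary data is NP-complete [7]. This proves (a). Moreover $(e-\varepsilon)^U=\Sigma^{\ln(e-\varepsilon)+o(1)}$ and $\Sigma\le\ell T$, which proves the first half of (c).

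For the second half put $j=s-3\ge2$, and let $\mathcal P$ consist of the first $j$ primes greater than $\Sigma^{1/j}$. By Bertrand's postulate, $\sigma=O(\Sigma^{1/j})$. Finding these primes and building the instance take time $\Sigma^{1/j}(\ell+\log\Sigma)^{O(1)}$. The assumed algorithm then takes time $O(\ell^j\Sigma^{1-\varepsilon/j})$.

For (b) we use the standard digit encoding of Multicolored Clique, which is W[1]-hard [5]. The input is a graph on $\{1,\dots,g\}$ that is properly colored with $k$ colors, and we ask for a clique with one node of each color. We write numbers in base $\beta=g^3+1$. There is one digit for each color $i$, one for each unordered pair $\{i,j\}$ of distinct colors, and one for each ordered pair $(i,j)$ of distinct colors. This makes at most $2k^2$ digits.

A node $v$ of color $i$ gives a number with $1$ in digit $i$ and $v$ in every digit $(i,j)$. An edge $vv'$ with colors $i,j$ gives a number with $1$ in digit $\{i,j\}$, $g-v$ in digit $(i,j)$, and $g-v'$ in digit $(j,i)$. All their other digits are zero. The target has $g$ in the digits of ordered pairs and $1$ in the others.

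There are at most $g^2$ numbers, so no carries occur. A solution therefore selects one node of each color and one edge for each pair of colors, and the digits of ordered pairs force these edges to join the selected nodes. Thus the solutions correspond to the required cliques.

Finally, $\Sigma<\beta^{2k^2}$. Let $\mathcal P$ consist of the first $2k^2$ primes greater than $\beta$. They are at most $2^{2k^2}\beta$. Proposition 7 now gives a parameterized reduction with $s\le2k^2+3$. $\square$

Part (c) shows that the base $e$ in (6) is optimal, and that the exponent $s$ is optimal up to an additive constant, unless Subset Sum has an algorithm with running time $T^{1-\eta}\ell^{O(1)}$. We know of no such algorithm. Abboud et al. [1] excluded one under the Strong Exponential Time Hypothesis. A refutation of that hypothesis has since been announced [10], see also [4,6], so we do not use it. Part (c) asserts only the reduction.

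## 6. Conclusion

For unit edge lengths and classes defined by their admissible blocks, the polynomial solvability of the centdian subtree problem of [14] extends exactly to networks with complete blocks, unless P = NP. It is also lost on trees when the number of subtrees is part of the input. On our hard instances the center and median problems are both polynomial. The difficulty comes from combining them when customers have many different speeds, and Theorems 3 and 4 measure this dependence for networks of bounded pathwidth.

Our reductions concern exact optimization and give no constant-factor inapproximability. They also do not bear on the $O(n\log n)$ running time for one subtree of a tree. We leave open whether the bounds (6) hold on all trees, and whether a base smaller than $e$ is possible for one subtree of a cactus.
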